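# Bayesian genome assembly in polynomial time under a Markov loop prior

Claude

*Autonomous unpublished manuscript*

## Abstract

Shotgun reads often fail to determine a genome, so the natural output of an assembler is a posterior distribution. However, standard formulations of assembly are NP-hard, and the samplers we know of for this posterior have no running time guarantee. Here we use a tabulated autoregressive model as a prior on whole genomes, letting it generate a Poisson collection of circular molecules alongside the linear chromosomes. We consider unpaired, single-stranded reads of a common length no smaller than the lag, each error-free or drawn from a known background. When circles have unit intensity, the marginal likelihood is a permanent, and the posterior can be approximately sampled in polynomial time for every set of reads, whatever the repeats. Without circles, the same holds on average over data from the model whenever a certain ratio of determinants is polynomially bounded, as it is for i.i.d. letters. We extend the sampler to double-stranded reads (for strand-symmetric priors, using a recent preprint on perfect matchings) and to substitution errors (for uniformly random genomes and reads of at least logarithmic length). Finally, at every other fixed intensity of circles, worst-case sampling from single-stranded reads is intractable unless NP = RP.

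## 1 Introduction

Most of what we know about genome sequences is inferred from short fragments. Repeats and gaps in coverage leave many genomes consistent with the same reads, and these genomes differ in the order and copy number of long segments. Assemblers typically report one reconstruction, or a graph of alternatives without probabilities. It would be more useful to draw whole genomes from the posterior, so that uncertainty could be carried into any downstream analysis.

Amin, Weinstein and Marks [1] proposed Bayesian embedded autoregressive (BEAR) models partly as an uncertainty-aware alternative to assembly. Applied to reads, a BEAR model treats them as independent strings, and its samples are walks in their de Bruijn graph. Such a walk need not account for the reads it misses. A posterior sample of the genome must account for all of the reads at once, and global requirements of this kind make assembly NP-hard [5, 17].

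We show that this posterior is nonetheless tractable for a natural prior. Section 2 extends an autoregressive (AR) model, such as a fitted BEAR model, to a prior on genomes that may contain circular molecules. In Section 3 we give a polynomial-time sampler for arbitrary reads when circles have unit intensity. In Section 4 we remove the circles, at an average cost bounded by a ratio of determinants. Section 5 treats double-stranded reads and substitution errors, under further assumptions on the prior. Section 6 shows that, unless NP = RP, no other intensity admits a worst-case sampler for single-stranded reads.

Our setting differs from that of most theory on assembly, which asks when reads determine the genome uniquely [3, 18]. We impose no such condition, and the posterior may be spread over exponentially many genomes. Throughout, reads are unpaired and have a common length no smaller than the lag.

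## 2 Markov loop models of genomes and reads

Let $f$ be an AR model of lag $L\ge1$ on an alphabet $\mathcal B$, with start symbol $\emptyset$ and stop symbol $\$$, as in [1]. It is given as a table of probabilities $f(b\mid k)$ over its accessible contexts $k$, and it generates finite sequences almost surely. Write $p_f$ for their distribution. For a nonempty word $x$ of length $m$, define

$$f^\circ(x)=\prod_{t=1}^m f(x_t\mid x_{t-L:t-1}),\qquad \mu(x)=f^\circ(x)/m,$$

with indices taken modulo $m$. For an intensity $\alpha\ge0$, the prior $\Pi_\alpha$ generates a genome $g$ from two independent parts:

$$X_1,\dots,X_n\sim p_f\ \text{ i.i.d.},\qquad \text{circles}\sim\text{PoissonProcess}(\alpha\mu). \tag{1}$$

Circles are reported up to rotation. The case $\alpha=0$ is the usual AR model of $n$ linear chromosomes. A genome with $c$ distinct aperiodic circles has probability proportional to $\alpha^c\prod_{k,b}f(b\mid k)^{\#(k,b)}$, where $\#(k,b)$ counts transitions. So $\alpha=1$ preserves the defining feature of Markov models, that probability depends only on transition counts.

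Reads have length $\ell\ge L$ and follow a Poisson model of coverage [12]. A *window* of $g$ is a run of $\ell$ consecutive letters; on a circle it may wrap around any number of times. Let $W(g)$ be the number of windows and $\#u(g)$ the number equal to $u$. Independently for each $u\in\mathcal B^\ell$, the number of reads equal to $u$ is Poisson with mean $\lambda(\#u(g)+\beta(u))$. Here $\lambda>0$ is the sequencing rate and $\beta\ge0$ is a known background, such as contamination. With $s=e^{-\lambda}$, the likelihood of the reads listed in random order is

$$p(r_{1:N}\mid g)=c_N\,s^{W(g)}\prod_{i=1}^N\big(\#r_i(g)+\beta(r_i)\big),\qquad c_N=\frac{\lambda^N s^{\sum_u\beta(u)}}{N!}. \tag{2}$$

**Toy example** Take a chromosome $URVSWRYSZ$, where $R$ and $S$ are repeats longer than a read and the other segments are unique. Each repeat can be threaded in two ways. Two of the four combinations give a single chromosome, namely the original and $URYSWRVSZ$. The other two give a shorter chromosome and a circle. All four have the same likelihood. At $\alpha=1$ they also have the same prior, so the two choices are independent; at $\alpha=0$ the choices are coupled. A Markov model fitted to the chromosome's transition counts behaves differently from both: with probability $1/4$ it generates $URVSZ$ and nothing else.

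**Related Work** When the kmer counts of a single-stranded chromosome are known exactly, its reconstructions are Eulerian trails, which can be counted and sampled efficiently [10, 11]. Reads give only random, partial information about those counts. Medvedev and Brudno [16] obtain a point estimate of the counts by network flow. Howison et al. [7] sample assemblies by Markov chain Monte Carlo, without a mixing guarantee. Efficient reconstruction is known in regimes where the answer is essentially unique [3, 18], including with noisy reads [19].

The circles in (1) form a Markov loop soup. Its occupation moments are $\alpha$-permanents, and the intensities $1$ and $1/2$ are known to be special; see Le Jan [14, 15]. Lemma 1 adapts that identity and Kac's moment formula [4] to reads. Our main sampler relies on the permanent algorithm of Jerrum, Sinclair and Vigoda [9]. Allowing cycles is also a known way to make optimization tractable, for superstrings [2] and for genome rearrangements [21]. To our knowledge, the application of these ideas to the assembly posterior, and the theorems below, are new.

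## 3 Posterior sampling

We say that an algorithm *samples with error* $\delta$ if its output is within $\delta$ of the target in total variation. For a pair of reads, consider the total weight of all ways to continue from one to the other,

$$A_{ij}=\sum_{y:\ r_iy\text{ ends in }r_j}s^{|y|}f(y\mid r_i).$$

Short words $y$ describe overlaps and long ones describe gaps. Section B completes this to an $(N+n)\times(N+n)$ matrix, with conventions for coincident reads, background and chromosome ends. Let $F$ be the transition matrix of $f$ on contexts, omitting the stop symbol, and set

$$K=\det(I-sF)/\det(I-F).$$

**Summary of Theorem 2** *For $\alpha=1$, the marginal likelihood is $c_N\operatorname{per}(A)/(K\,n!)$. For every list of reads of positive probability, the posterior can be sampled with error $\delta$, and the marginal likelihood estimated to relative error $\delta$, in time polynomial in the input size, $1/\lambda$ and $1/\delta$.*

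A proof is in Section B. The sampler outputs complete sequences, including the copy numbers of repeats and the letters in unsequenced gaps. The marginal likelihood gives Bayes factors between AR models of a genome observed only through reads.

## 4 Linear chromosomes

Often we believe that there are no circles. We can then run the sampler repeatedly until it places no read on a circle. On adversarial data this may take exponentially long, but on data from the model its cost is controlled by $K$.

**Summary of Theorem 3 and Proposition 4** *For $\alpha=0$, the posterior can be sampled with error $\delta$ on average over reads from the model, in time polynomial in the input size, $1/\lambda$, $1/\delta$ and $K$. For i.i.d. letters, $K\le1+\lambda\,\mathbb E|X|$. For a prior whose de Bruijn graph is acyclic, $K=1$ and the guarantee holds for all reads of positive probability.*

Proofs are in Section C, which also bounds $K$ for priors with bounded dependence on the past and for priors with few repeat families. The acyclic case covers pools of $n$ haplotypes, in time polynomial in $n$. When $K$ is polynomially bounded, a polynomial-time assembler recovers the genome with nearly the best possible probability, at every read length and coverage (Corollary 5).

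## 5 Strands and sequencing errors

**Two strands** Real reads come from either strand of DNA. Call $f$ *strand-symmetric* if $p_f(x)=p_f(\bar x)$ for all $x$, where $\bar x$ is the reverse complement.

**Summary of Theorem 6** *For strand-symmetric $f$ and reads of unknown orientation, the algorithmic conclusions of Theorem 2 hold at $\alpha=1/2$, and Theorem 3 holds with $K^{1/2}$ in place of $K$.*

A proof is in Section D. The intensity is halved because a circle can be written in two directions. This is the only result that uses the recent preprint [20] on perfect matchings in general graphs.

**Substitution errors** An independent background is a crude description of errors. For random genomes we can treat errors exactly.

**Summary of Theorem 7** *Consider one linear chromosome of uniform letters with stop probability $\eta\le1/2$, read from both strands at rate $\lambda\le1$, with a fixed substitution rate $\varepsilon<3/4$. If $\ell\ge C_\varepsilon\log(1/(\eta\delta))$, the posterior can be sampled with average error $\delta$ in time polynomial in the input size, $1/\eta$ and $1/\delta$.*

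A proof is in Section E. No lower bound on coverage is needed.

## 6 Computational limits

One might hope to extend Theorem 2 to other intensities, at least for simple priors. This is ruled out unless NP = RP.

**Summary of Theorem 8** *Fix $\alpha\ge0$ with $\alpha\ne1$. Unless NP = RP, no polynomial-time algorithm samples the posterior with error $1/4$ for all single-stranded reads, even with uniform letters, $n=1$ and no background.*

A proof is in Section F. In particular, the average over reads in Theorem 3 cannot be replaced by a worst case.

## 7 Discussion

For the read model (2), the posterior over whole genomes is tractable once the prior is indifferent to how repeats are threaded. The results are theoretical: the samplers have not been implemented, and their running times are far from linear.

Several problems remain open. Priors with many separate tandem repeats can have exponentially large $K$, and we do not know whether their circle-free posterior is tractable on average. We hold $f$ fixed, whereas a full BEAR prior would integrate over it. We do not treat paired reads, reads of unequal length, indel errors, or substitution errors together with long repeats.

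## A Overview of supplemental material

Section B proves the identity on which all later sections depend. Sections C–E build the remaining samplers. Section F can be read directly after Section B.

### A.1 Notation

The length $|x|$ counts letters only. We write $f(y\mid x)$ for the probability that $x$ is continued by $y$, where $x$ is the start or has at least $L$ letters. It is zero if a context outside the table is used.

The matrix $F$ is indexed by the contexts in the table, with $F(k,k_{2:L}b)=f(b\mid k)$. Since sequences are finite almost surely, its spectral radius is below one. Words of length $m$, read cyclically, correspond to closed walks of length $m$ on contexts. Hence

$$\sum_{|x|=m}f^\circ(x)=\operatorname{tr}F^m,\qquad \log K=\sum_x(1-s^{|x|})\mu(x)=\sum_{m\ge1}\frac{1-s^m}{m}\operatorname{tr}F^m. \tag{3}$$

Put $\mu_s(x)=s^{|x|}\mu(x)$, and use the convention $0^0=1$.

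The input consists of the table, the reads, $s$, the values $\beta_i=\beta(r_i)$, and $n$ and $\ell$ in unary. All numbers are rational. Estimates of the marginal likelihood succeed with probability at least $3/4$, and take the explicit factor $c_N$ as given.

### A.2 Cited results

**(R1)** The permanent of a nonnegative rational matrix has a fully polynomial randomized approximation scheme (FPRAS) [9].

**(R2)** In a graph with edge weights in $[1,w]$, a matching (of any size) can be sampled in proportion to the product of its edge weights, with error $\delta$, in time polynomial in the input size, $w$ and $1/\delta$ [8].

**(R3)** The number of perfect matchings of a simple graph has an FPRAS [20].

**(R4)** Let $\mathcal C$ be a Poisson process of finite intensity $\nu$ on a countable set, and let $\psi\ge0$. The Mecke equation [13] states that

$$\mathbb E\sum_{x_1,\dots,x_c}\psi\big(x_{1:c},\,\mathcal C\setminus\{x_1,\dots,x_c\}\big)=\int\mathbb E\,\psi(x_{1:c},\mathcal C)\,d\nu^{\otimes c},$$

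where the sum is over ordered tuples of distinct points of $\mathcal C$, repeated values counting as distinct points.

An FPRAS as in (R1) or (R3) gives a sampler in the standard way. Match one vertex at a time, choosing its partner in proportion to the edge weight times the estimated total weight of the remainder.

## B Layouts and permanents

Label the reads by distinct integers. Introduce $n$ start nodes and $n$ stop nodes. *Rows* are reads and start nodes; *columns* are reads and stop nodes. A *join* from a row to a column is one of the following.

| From | To | Join | Weight |
|---|---|---|---|
| read $i$ | read $j$ | word $y$ with $r_iy$ ending in $r_j$; empty only if $i<j$ | $s^{\lvert y\rvert}f(y\mid r_i)$ |
| read $i$ | read $i$ | background | $\beta_i$ |
| start | read $j$ | word $y$ ending in $r_j$ | $s^{\lvert y\rvert-\ell+1}f(y\mid\emptyset)$ |
| read $i$ | stop | any word $y$ | $s^{\lvert y\rvert}f(y\$\mid r_i)$ |
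| start | stop | any word $y$ | $s^{(\lvert y\rvert-\ell+1)_+}f(y\$\mid\emptyset)$ |

Each entry of $A$ is the total weight of the joins from its row to its column.

A *layout* $\xi$ is a bijection from rows to columns, with a join chosen for each matched pair, such that the path from the $j$th start node ends at the $j$th stop node. The remaining reads form cycles. Let $c(\xi)$ count the cycles other than background joins, let $w(\xi)$ be the product of the join weights, and set

$$Z_\alpha=\sum_\xi\alpha^{c(\xi)}w(\xi).$$

The stop columns are identical, so $Z_1=\operatorname{per}(A)/n!$.

A *placement* on a genome assigns each read either to the background or to a window equal to it. Its weight is the product of $\beta_i$ over background reads. A placement determines a layout: sort the reads on each molecule by position, break ties by increasing label, and cut the molecule after the last letter of each read. It also determines the collection $U$ of circles that carry no read. The genome can be recovered from $(\xi,U)$.

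**Lemma 1.** *Give each pair of a genome and a placement the mass $\Pi_\alpha(g)s^{W(g)}$ times the weight of the placement. The induced measure on $(\xi,U)$ is*

$$K^{-\alpha}\,\alpha^{c(\xi)}w(\xi)\times\mathrm{PoissonProcess}(\alpha\mu_s)(U).$$

*Proof.* Multiplying the law of the circles by $s^{\text{total length}}$ gives the law of a Poisson process of intensity $\alpha\mu_s$, times $\exp(-\alpha\sum_x(1-s^{|x|})\mu(x))$. By (3) this factor is $K^{-\alpha}$.

Fix $\xi$. A linear chromosome, together with the placement of its reads, corresponds bijectively to a path with its joins. The restriction on empty joins is exactly the tie-breaking rule. Since $L\le\ell$, the context of each letter in a join is determined by its row and the earlier letters of that join. So the join weights multiply to $p_f(X)s^{(|X|-\ell+1)_+}$.

Now take a cycle of $\xi$ that is not background, and let $i$ be its least label. Labels cannot increase all the way around, so its joins concatenate to a word $x$ of length $m\ge1$. Since $r_ix$ ends in $r_i$, the read $r_i$ is a suffix of a power of $x$. All reads of the cycle are therefore windows of the circle $x$, at the positions specified by the joins, and the join weights multiply to $s^mf^\circ(x)$.

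Exactly $m$ pairs of a word and a placement produce this cycle, one for each position of read $i$. Each word has intensity $\alpha s^mf^\circ(x)/m$. Their total is thus $\alpha$ times the product of the join weights.

Different cycles occupy distinct points of the Poisson process. Order the cycles by least label and apply (R4). Their contributions multiply, and the remaining circles form an independent Poisson process of intensity $\alpha\mu_s$. □

The product in (2) is the total weight of all placements. So the marginal likelihood is

$$m_\alpha(r_{1:N})=c_NK^{-\alpha}Z_\alpha. \tag{4}$$

A posterior genome is obtained by drawing $\xi$ in proportion to $\alpha^{c(\xi)}w(\xi)$ and adding independent circles of intensity $\alpha\mu_s$.

**Theorem 2.** *Let $\alpha=1$. Then $m_1=c_N\operatorname{per}(A)/(K\,n!)$. Whenever $m_1>0$, it can be estimated to relative error $\delta$, and the posterior can be sampled with error $\delta$, in time polynomial in the input size, $1/\lambda$ and $1/\delta$.*

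*Proof.* The formula follows from (4), and $K$ can be computed exactly.

To compute an entry of $A$, read a join letter by letter. Keep a state consisting of the current context, the length so far capped at $\ell$, and, if the column is a read $r_j$, the longest prefix of $r_j$ that is a suffix of the text so far. The text includes $r_i$ when the row is read $i$. There are polynomially many states, and they update deterministically. The weight of a join is a product of one factor per letter and a terminal factor, each determined by the state and the letter.

The total weights of completions from each state therefore solve a rational linear system. It is nonsingular, because from any state the words of length $T$ have total weight at most $s^{T-\ell}$. Thus $A$ can be computed exactly in polynomial time, and (R1) estimates $m_1$.

To sample, use (R1) to draw a bijection in proportion to the product of its entries of $A$. Relabel the stop nodes to agree with the start nodes. Then draw each join letter by letter from the completion weights, first deciding whether a fixed point is background.

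Joins longer than $T$ have total weight at most $s^{T-\ell}/(1-s)$, while a positive entry of $A$ has polynomial bit length. Since $1/(1-s)\le1+1/\lambda$, truncating at a polynomial $T$ costs at most $\delta/4$.

Finally, the number of unread circles of length $m$ is Poisson with mean $s^m\operatorname{tr}(F^m)/m$. Each is a closed walk that can be drawn using powers of $F$. The trace is at most the number of contexts. So, except with probability $\delta/4$, both the number and the lengths of these circles are polynomially bounded. □

## C Linear chromosomes

**Theorem 3.** *For reads drawn from the model with $\alpha=0$, we have $\mathbb E[Z_1/Z_0]\le K$. The posterior under $\Pi_0$ can be sampled with error at most $\delta$ on average over these reads, in time polynomial in the input size, $1/\lambda$, $1/\delta$ and $K$.*

*Proof.* By (4), $Z_1/Z_0=Km_1/m_0$. Summing over lists of reads of all sizes,

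$$\mathbb E[Z_1/Z_0]=K\sum_{r:\,m_0(r)>0}m_1(r)\le K.$$

Draw $R=\lceil2K/\delta\rceil$ layouts as in Theorem 2, each with error $\delta/(2R)$. Output the linear chromosomes of the first layout with $c(\xi)=0$.

With exact draws, an accepted layout has the posterior law for $\alpha=0$, by Lemma 1. The acceptance probability is $a=Z_0/Z_1$. All draws are rejected with probability $(1-a)^R\le1/(Ra)$, whose mean is at most $\delta/2$. Inexact draws add at most $\delta/2$. □

**Proposition 4.**

1. *If $f(\cdot\mid k)$ does not depend on $k$, then $K\le1+\lambda\,\mathbb E|X|$.*
2. *Suppose $f(\$\mid k)\ge\eta$ for all contexts in the table, and $f(y\mid k)\le Cf(y\mid k')$ for all words $y$ and all $k,k'\in\mathcal B^L$ in the table. Then $K\le(1+\lambda/\eta)^C$, whatever the lag.*
3. *If a set $V$ of contexts meets every cycle of $F$, then $K\le\prod_{k\in V}(I-F)^{-1}(k,k)$.*

*Proof.* In case 1, let $\eta$ be the stop probability. Then $\operatorname{tr}F^m=(1-\eta)^m$, so (3) gives

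$$K=\frac{1-s(1-\eta)}{\eta}=1+(1-s)\,\mathbb E|X|\le1+\lambda\,\mathbb E|X|.$$

In case 2, fix $k_0\in\mathcal B^L$ in the table (if there is none, $K=1$). Then $f^\circ(x)\le Cf(x\mid k_0)$, so $\operatorname{tr}F^m\le C(1-\eta)^m$. Apply (3) and the preceding calculation.

In case 3, $\det(I-sF)=\exp(-\sum_x\mu_s(x))\le1$. By Cramer's rule, deleting a context $k$ multiplies $\det(I-F)$ by $(I-F)^{-1}(k,k)$. Deletions can only decrease the entries of $(I-F)^{-1}=\sum_mF^m$. Once $V$ is deleted, the matrix is nilpotent and the determinant is one. □

In case 3, each factor is the expected number of copies of $k$ in a chromosome that contains it. If $F$ has no cycles then $\mu=0$, so $\Pi_0=\Pi_1$ and Theorem 2 applies directly.

**Corollary 5.** *Draw the genome and reads from the model with $\alpha\in\{0,1\}$. If some procedure recovers the genome with probability $p$, then an algorithm with the polynomial running time of Theorem 3 or Theorem 2, respectively, recovers it with probability at least $p-\delta$.*

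*Proof.* The posterior mode is optimal. For $R$ exact posterior samples, the variances of the empirical frequencies sum to at most $1/R$. The largest error in a frequency therefore has mean at most $R^{-1/2}$, and the most frequent sample loses at most $2R^{-1/2}$ against the mode. Take $R=\lceil16/\delta^2\rceil$ and error $\delta/(2R)$ per sample. □

## D Two strands

Now the number of reads equal to $u$ has mean $\lambda(\tfrac12\#u(g)+\tfrac12\#\bar u(g)+\beta(u))$. Put $r_{-i}=\bar r_i$ and $\beta_{-i}=\beta_i$. The product in (2) becomes

$$2^{-N}\sum_{o\in\{\pm1\}^N}\prod_{i=1}^N\big(\#r_{o_ii}(g)+\beta_i\big).$$

Apply Lemma 1 to each sign vector $o$, using the signed labels $o_ii$. Then (4) holds with an extra factor $2^{-N}$, where $Z_\alpha$ now sums over signs and layouts.

**Theorem 6** (using R3)**.** *Let $f$ be strand-symmetric and the reads double-stranded. At $\alpha=1/2$, the sampling and estimation guarantees of Theorem 2 hold. At $\alpha=0$, the sampling guarantee of Theorem 3 holds with $K^{1/2}$ in place of $K$.*

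*Proof.* Let $d(x)$ be the expected number of occurrences of $x$ in $X\sim p_f$. Then $d(x)=d(\bar x)$ and $d(r_iy)=d(r_i)f(y\mid r_i)$. Since the table contains only accessible contexts, a read with $d(r_i)=0$ occurs on no molecule of positive weight. Such reads are background and can be set aside.

Form a graph on the vertices $\pm1,\dots,\pm N$ and $2n$ terminal vertices. Vertex $i$ represents the end at which $r_i$ finishes, so $-j$ is the end at which $r_j$ begins. Let $A'_{ij}$ be the total weight of non-background joins. For $j\ne-i$ and distinct terminals $\tau,\tau'$, set

$$S(i,-j)=d(r_i)\big(A'_{ij}+2\beta_i\mathbb 1_{i=j}\big),\qquad S(i,\tau)=d(r_i)A_{i,\mathrm{stop}},\qquad S(\tau,\tau')=A_{\mathrm{start},\mathrm{stop}}/s.$$

Reverse complementing $r_iy$ is a bijection from the joins $i\to j$ to the joins $-j\to-i$. It preserves $s^{|y|}d(r_iy)$. It also respects the tie rule, since $i<j$ if and only if $-j<-i$. So $S$ is symmetric. Moreover, $X$ ends in $x$ with the same probability that it begins with $\bar x$, which gives $S(i,\tau)=A_{\mathrm{start},-i}/s$.

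A perfect matching, together with the pairs $\{i,-i\}$, splits into $n$ paths between terminals and some cycles. The weights are invariant under permutations of the terminals, so all $(2n-1)!!$ pairings of the terminals have equal total weight. After a relabeling that depends only on the pairing, each path runs from a start node to its own stop node.

This orients the paths, and each cycle has two orientations of equal weight. For a circle, they cancel the factor $\alpha=1/2$. For a background read, they account for the term $2\beta_i$. Therefore

$$Z_{1/2}=\frac{s^n}{(2n-1)!!\,\prod_{i=1}^Nd(r_i)}\sum_{\text{perfect matchings}}\ \prod_{e}S(e).$$

To sample a layout, sample a weighted perfect matching, relabel the terminals, orient each cycle by a fair coin, and draw the joins. A cycle with one read is background or a circle in the ratio $2\beta_i:A'_{ii}$. Then add unread circles of intensity $\mu_s/2$.

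It remains to remove the weights, by a standard construction (cf. [22]). Clear denominators. Replace an edge $uv$ of integer weight $w\ge1$ by a simple acyclic digraph of size $O(1+\log w)$ with exactly $w$ paths from $u$ to $v$. Split each inner vertex $z$ into an edge $z^-z^+$, and turn each arc $z\to z'$ into an edge $z^+z'^-$, with $u^+=u$ and $v^-=v$. By parity, a perfect matching covers both or neither of $u,v$ from within this gadget, in $w$ ways or one way respectively. Now (R3) applies.

Finally, the first display in the proof of Theorem 3 gives $\mathbb E[Z_{1/2}/Z_0]\le K^{1/2}$, and the rest of that proof is unchanged. □

## E Substitution errors

Let $n=1$, $\alpha=0$, $\beta=0$ and $\lambda\le1$. Let $f$ generate uniform nucleotides with stop probability $\eta\le1/2$. Each read comes from a uniformly random strand. Each of its letters is independently replaced, with probability $\varepsilon$, by a uniformly chosen different letter.

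**Theorem 7.** *For each rational $\varepsilon\in[0,3/4)$ there is a constant $C_\varepsilon$ with the following property. If $0<\delta<1$ and $\ell\ge C_\varepsilon\log(1/(\eta\delta))$, the posterior can be sampled with error at most $\delta$ on average over reads from the model. The time is polynomial in the input size, $1/\eta$ and $1/\delta$, with degree depending on $\varepsilon$.*

*Proof.* It suffices to obtain error $O(\delta)$. If there are no reads, sample the single join directly. Otherwise put $m=\lceil C\log(\ell/(\eta\delta))\rceil$, with $C$ large depending on $\varepsilon$. Choose $C_\varepsilon$ so that $\ell\ge2m$. Let $q=(1-\eta)s\ge1/(2e)$.

*Step 1: skeletons.* A *skeleton* records the signs, the order of the reads and the lengths of the joins, but no letters. Apply Lemma 1 for each choice of signs and error-free windows, multiply by the probability of the observed errors, and sum over letters. A skeleton whose linear chromosome carries a read then has weight proportional to

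$$\alpha^c\,q^{\text{total length}}\,\mathcal L,$$

where $\mathcal L$ is the probability of the observed reads when its molecules are filled with independent uniform letters. Let $Z_\alpha$ be the total weight of all skeletons. As in Theorem 3, $\mathbb E[Z_{1/2}/Z_0]\le K^{1/2}$, and $K\le1+1/\eta$.

*Step 2: islands.* An *island* is a maximal run of reads in which consecutive reads overlap by at least $m$ letters. To find the true islands, compare the last $o$ letters of $r_i$ with the first $o$ letters of $r_j$, for all signed labels with $|i|\ne|j|$ and all $m\le o\le\ell$. Declare an overlap if the fraction of agreements exceeds $(\theta+1/4)/2$, where $\theta=(1-\varepsilon)^2+\varepsilon^2/3>1/4$.

Condition on the true positions and strands. There are three cases.

- For a true overlap, the agreements are independent with probability $\theta$.
- For a false overlap in the same direction, they are independent with probability $1/4$. Indeed, reveal the chromosome from left to right; each comparison is completed by its own fresh uniform letter.
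- For opposite directions, the compared positions have a constant sum. The comparisons form independent groups of size at most two, and all but at most one comparison agree with probability $1/4$.

By Hoeffding's inequality, each test errs with probability at most $e^{-c'm}$, where $c'>0$ depends on $\varepsilon$. There are at most $4N^2\ell$ tests, and $\mathbb EN^2\le3/\eta^2$. So all tests are correct with probability at least $1-\delta$. In that case they determine every island up to reversal. If the tests do not give consistent islands of positive likelihood, output anything.

*Step 3: matchings.* Suppose that $J$ islands were found. Call a skeleton *regular* if its linear chromosome carries a read and it is built from these islands, each in either direction, using joins longer than $\ell-m$.

Every island spans at least $2m$ letters, so the overlaps at its two ends are disjoint. Hence $\mathcal L$ is a constant times one factor for each junction between islands. For an overlap of $o>0$ letters, that factor is

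$$R(o)=\prod_{t=1}^o4\sum_{b}\phi_t(b)\phi'_t(b)\le4^o.$$

Here $\phi_t$ and $\phi'_t$ are the posteriors of the $t$th shared letter given each island alone. For $o\le0$, a gap, set $R(o)=1$. Summing over $o$, a junction between two island ends has weight

$$\sum_{o<m}q^{-o}R(o)\in[1,w],\qquad w=1/\eta+m(8e)^m.$$

This weight is invariant under reversal, and $w$ is polynomial. The two free ends of the linear chromosome contribute a constant.

The junctions form a matching with $J-1$ edges in the complete graph on the $2J$ island ends. Each such matching has $2^{c+1}$ orientations. At $\alpha=1/2$, it therefore has probability proportional to the product of its edge weights.

Let $Y_j$ be the total weight of matchings with $j$ edges. Adding an edge gives $Y_j\le JY_{j+1}$ for $j<J$, and deleting one gives $Y_J\le wY_{J-1}$. If all edge weights are multiplied by $2J$, matchings with $J-1$ edges thus carry at least a fraction $1/(2+2Jw)$ of the total. We can sample them by (R2) and rejection.

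*Step 4: rejection.* Let $Z^*_\alpha$ be the weight of regular skeletons. The ratio $Z_0^*/Z_0$ is the posterior probability that the islands are correct, so its mean is at least $1-\delta$. Restricting to regular skeletons therefore costs at most $\delta$ on average.

By Markov's inequality, except with probability $3\delta$,

$$\frac{Z_0^*}{Z^*_{1/2}}\ge\frac{Z_0^*}{Z_0}\cdot\frac{Z_0}{Z_{1/2}}\ge\frac{\delta}{2K^{1/2}}.$$

Polynomially many draws from Step 3 then include one with $c=0$, except with probability $\delta$. Orient it by a fair coin, and draw the overlap and end lengths, whose tails are geometric with ratio $q\le1-\eta$. Given the skeleton, the letters are independent with explicit posteriors. □

## F Hardness at other intensities

**Theorem 8.** *Fix $\alpha\ge0$ with $\alpha\ne1$. Take $n=1$, $\beta=0$, $s=2/3$, and uniform nucleotides with stop probability $1/4$. If a randomized polynomial-time algorithm samples the posterior with error $1/4$ for every $\ell$ and every list of single-stranded reads, then NP = RP.*

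*Proof.* We reduce from maximum cut [6] in a simple graph with vertex set $V$.

*Step 1: an assembly graph.* Build a directed multigraph $H$ as follows. For each $i\in V$, take a ring with vertices $u_t,v_t$, indexed modulo a sufficiently large even number. It has *soft* edges $u_t\to v_t$ (plus edges) and $u_t\to v_{t+1}$ (minus edges). Each $u_t$ receives three *rigid* edges from a common hub, and each $v_t$ sends three rigid edges to the hub. Add one rigid edge from a source to the hub and one from the hub to a sink.

To *couple* soft edges $e,e'$ in different rings, replace one hub edge leaving the head of $e$ and one entering the tail of $e'$ by a direct rigid edge. Do the same with $e$ and $e'$ exchanged. We couple only edges whose tails have even index, and use each such tail at most once. Different couplings then involve disjoint vertices.

For each edge $ij$ of the input graph, make $P$ pairs of couplings between rings $i$ and $j$. If $\alpha<1$, a pair couples plus with plus and minus with minus. If $\alpha>1$, it couples plus with minus and minus with plus.

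Call multiplicities $(x_e)$ *valid* if they equal $1$ on rigid edges, lie in $\{1,2\}$ on soft edges, and are balanced at every vertex except the source and sink. Valid multiplicities correspond to vectors $z\in\{1,2\}^V$: ring $i$ carries $z_i$ on its plus edges and $3-z_i$ on its minus edges. We view $z$ as a cut.

*Step 2: threadings.* Replace each $e$ by $x_e$ labeled copies. A *threading* is a bijection from incoming to outgoing copies at each vertex except the source and sink. It yields one trail from source to sink and $c$ closed trails. Let $\Psi(z)$ be the sum of $\alpha^c$ over threadings. Since $H$ is connected, Euler's theorem gives $\Psi(z)\ge1$.

Choose the bijections away from the hub first. Whatever they are, summing over the bijection at the hub gives the factor $(\alpha+1)\cdots(\alpha+D-1)$, where $D$ is the in-degree of the hub.

A closed trail avoiding the hub must be the four-cycle of a coupling. Indeed, from the tail of a coupled edge, the other soft edge leads to a vertex whose outgoing edges all go to the hub. Under uniform bijections, the four-cycle through $e$ and $e'$ is a closed trail with probability $x_ex_{e'}/81$, independently over couplings. Hence

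$$\Psi(z)\propto\prod_{\text{couplings}}(1+\gamma x_ex_{e'}),\qquad\gamma=(\alpha-1)/81.$$

A pair of couplings contributes either $(1+\gamma)(1+4\gamma)$ or $(1+2\gamma)^2$. The first minus the second is $\gamma$, so our choice of couplings gives the larger value exactly when $z_i\ne z_j$. Thus $\Psi(z)\propto R^{P\cdot\mathrm{cut}(z)}$ for a constant $R>1$. Choose $P=O(|V|)$ with $2^{|V|}R^{-P}\le1/8$. Maximum cuts then carry at least $7/8$ of the total.

*Step 3: reads.* Let $M$ be the number of edges of $H$, and let $a$ be a large integer. Give the vertices distinct codes in $\mathsf A\{\mathsf C,\mathsf G\}^{a-1}$ and the edges distinct codes in $\{\mathsf C,\mathsf G\}^a$. The read $r_e$, of length $\ell=3a$, concatenates the codes of the tail of $e$, of $e$, and of the head of $e$. Include it once if $e$ is rigid and $6a$ times if $e$ is soft.

The positions of $\mathsf A$ leave two possibilities for consecutive occurrences of reads in any genome. They can be *tight*, with offset $2a$ and the head of the first edge equal to the tail of the second. Otherwise they are *loose*, with offset at least $3a$.

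Consider genomes in which each $r_e$ occurs exactly $x_e\ge1$ times. Apply Lemma 1 to an auxiliary list with $x_e$ copies of $r_e$, keeping only placements that are bijections onto the occurrences. Each such genome has $\prod_ex_e!$ of them. The condition that unread circles contain no occurrence gives a factor independent of $x$. So the posterior mass of these genomes is proportional to

$$\frac{\prod_{\text{rigid}}x_e\prod_{\text{soft}}x_e^{6a}}{\prod_ex_e!}\sum_\xi\alpha^{c(\xi)}w(\xi), \tag{5}$$

summed over layouts that mark each occurrence exactly once.

*Step 4: weights.* A letter that completes a window has weight $(3/16)s=1/8$. Put $\kappa=8^{-2a}$ and $\omega=\frac16(27/64)^a$. The join weights are as follows.

- A tight join has weight $\kappa$.
- The loose joins between two given reads have total weight at most $2\kappa8^{-a}=12\kappa\omega(8/27)^a$.
- If the linear chromosome carries reads, its start and stop joins together have total weight at most $4\kappa\omega$. The shortest such pair has weight $\kappa\omega$.
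- If the linear chromosome carries no read, it has total weight at most $1$.

Every occurrence thus contributes one factor $\kappa$. Define the *excess* $j=\sum_{\text{rigid}}(x_e-1)+\sum_{\text{soft}}(x_e-2)_+$, and put $\vartheta=(3/4)^{6a}$. We have $x\kappa^{x-1}\le\vartheta^{x-1}$ and $x2^{1-x}\le(3/4)^{(x-2)_+}$ for integers $x\ge1$. Therefore

$$\prod_{\text{rigid}}x_e\kappa^{x_e}\prod_{\text{soft}}x_e^{6a}\kappa^{x_e}\le\kappa^M\vartheta^j,$$

with equality when $j=0$.

Call a layout *good* if $j=0$ and it has no loose join. The source edge has no tight predecessor and the sink edge has no tight successor, so they begin and end the linear chromosome. It follows that $x$ is valid, and that good layouts are exactly threadings together with start and stop joins. The permitted start and stop joins, and $\prod_ex_e!\le2^M$, do not depend on $z$ or on the threading. By (5), good layouts give $z$ a mass proportional to $\Psi(z)$, and their total mass is at least $\kappa^M\omega2^{-M}$.

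It remains to bound the other layouts. With $\nu=\sum_ex_e$ occurrences, there are $(\nu+1)!$ bijections and at most $2^\nu$ patterns of tight and loose joins. Include the factor $\alpha^c/\prod_ex_e!$ and sum over $x$. By the multinomial theorem the result is at most $\Lambda^\nu$, where $\Lambda=4M\max(1,\alpha)$. Also $\nu\le2M+j$. Because of the sink edge, every layout has a loose join or a linear chromosome carrying reads. The total mass of layouts that are not good is therefore at most

$$24\,\kappa^M\omega\,\Lambda^{2M}\Big[(8/27)^a+\sum_{j\ge1}(\Lambda\vartheta)^j\Big].$$

For a suitable $a=O(M\log\Lambda)$, this is at most one eighth of the good mass.

The instance has polynomial size. Counting occurrences of the reads in a sampled genome reveals a maximum cut with probability at least $1-\frac18-\frac18-\frac14=\frac12$. Since the size of a cut can be verified, NP = RP. □
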